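# The price of a turning value for bounded convex loss functions under uniform label noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng et al. (2021) design a loss function by minimizing a bound on the risk gap caused by uniform label noise. Their constraint is a turning value $\mu$, below which the expected gradient no longer suppresses a label of frequency $\rho$. They leave open how much can be gained by using the probabilities of labels other than the given one. In this paper, we answer this question for normalized bounded losses that are convex in the predicted probabilities. With $K+1\ge3$ labels and $\mu,\rho<1/(K+1)$, the loss-dependent factor of the bound is at least $(1-(K+1)\rho)b^*$, where

$$b^*=(K+1)^{(K-1)\mu}(1-K\mu)^{(K-1)\mu-1}-1 .$$

We construct a loss whose factor is exactly $b^*$ and whose turning value holds at every frequency. When $K\mu\ln K\le1$, this factor is of order $K\mu\ln K$. In contrast, convex losses that use only the given label need order $\min(1,K\mu/\rho)$ when $(K+1)\rho\le1/2$. At the DocRED parameters of Deng et al., the best factor under their constraints is about 40.5, ours is below 0.0545, and no convex loss reaches 0.0535. We also show, in a linear model with weak features, that a small factor forces slow training for convex losses that treat all labels alike.

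*Keywords:* Loss function; Noisy label learning; Class imbalance; Turning value; Lower bound

## 1. Introduction

Distant supervision labels text automatically and makes large relation extraction datasets possible (Yao et al., 2019). Such datasets have two defects: many labels are wrong, and most samples belong to one negative class. A loss function for this task has to cope with both.

For the noisy label problem, the relevant quantity is the sum of the loss over all labels. If this sum is constant, uniform noise does not change the risk minimizer (Ghosh et al., 2017). Otherwise its oscillation bounds the risk gap (Zhang & Sabuncu, 2018). For losses of the given label's probability, Wang et al. (2026) bound the oscillation from above by a ratio of slopes. A constant sum can be enforced by normalization or symmetrization (Lemire Paquin et al., 2026; Ma et al., 2020). However, a convex loss with a constant sum is affine (Lemire Paquin et al., 2026; van Rooyen et al., 2015).

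For the class imbalance problem, the difficulty appears early in training, when frequent labels drive down the predictions for rare ones (Deng et al., 2021; Francazi et al., 2023). Tan et al. (2020) counter this by discarding the gradients that suppress rare labels, and Bachoc et al. (2025) bound the resulting training delay from below. Akhtar et al. (2026) use a bounded score on data that are both imbalanced and noisy.

Deng et al. (2021) turn the two problems into one optimization problem: minimize the oscillation subject to a prescribed turning value. They solve a linear program over a finite-dimensional family of convex functions of the given label's probability. As future work, they suggest using the probabilities of the other labels. To our knowledge, neither the possible gain nor a lower bound for such losses has been established.

The contributions of this paper are listed below. They concern normalized bounded convex losses, with $K\ge2$ and $\mu,\rho<1/(K+1)$.

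(1) We prove a lower bound on the oscillation of every such loss with a given turning value, and construct a loss that meets it up to the factor $1-(K+1)\rho$. If the turning value must hold at every frequency, the constructed loss is exactly optimal.

(2) For losses that treat all labels alike, we prove a similar lower bound under a weaker requirement, which involves only the best constant prediction.

(3) We solve the program of Deng et al. over all functions satisfying their shape constraints, and bound all convex losses that use only the given label. When $(K+1)\rho\le1/2$ and $K\mu\le\rho$, the other labels reduce the oscillation by a factor of order at least $1/(\rho\ln K)$.

(4) In a linear model with weak features, we show that training time is at least inversely proportional to the oscillation, again for losses that treat all labels alike.

Section 2 fixes the notation. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses their scope. The proofs are in the appendices.

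## 2. Preliminaries

### 2.1. Notations and definitions for loss functions

The labels are $0,\dots,K$, with $K\ge2$ and $n=K+1$. A prediction $p$ lies in the probability simplex $\Delta$, whose vertices are $e_0,\dots,e_K$. For a set of labels $J$, let $e_J$ be the uniform distribution on $J$. Throughout,

$$0<\mu<\frac1n,\qquad 0\le\rho<\frac1n,\qquad m=(K-1)\mu,\qquad A=1-K\mu .$$

**Definition 1.** A loss $\ell(p,y)\in[0,1]$ is *admissible* if it is continuous and convex in $p$, with $\ell(e_y,y)=0$ and $\ell(e_k,y)=1$ for $k\ne y$. It is *equivariant* if it is unchanged when the labels and the coordinates of $p$ are permuted together. It is a *given-label loss* if $\ell(p,y)=l(p_y)$ for one function $l$.

After division by $l(0)$, the losses of Deng et al. are admissible given-label losses.

Write $V_y=1-\ell(\cdot,y)$ and $S=\sum_yV_y$. Concavity gives $V_y(p)\ge p_y$, so $S\ge1$, with equality at the vertices. The oscillation of $\sum_y\ell(p,y)$ is therefore the *gap factor*

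$$b(\ell)=\max_{p\in\Delta}S(p)-1. \tag{1}$$

For a given-label loss it equals $K-nl(1/n)$, the objective in Eq. (10) of Deng et al.

Under uniform noise of rate $\eta<K/n$, the noisy risk of a model $f$ is $(1-\eta n/K)R_\ell(f)+(\eta/K)\mathbb E\sum_y\ell(f(\mathbf x),y)$, where $R_\ell$ is the clean risk. The minimizers $\hat f$ and $f^*$ of the noisy and clean risks thus satisfy the known bound

$$R_\ell(\hat f)-R_\ell(f^*)\le\frac{\eta\,b(\ell)}{K-\eta n}. \tag{2}$$

For an equivariant loss with $1+b(\ell)\le n(1-\eta)$, equality is possible. Take the two constant models $e_0$ and $(1/n,\dots,1/n)$, and give label 0 the noisy frequency $(1+b(\ell))/n$. Their noisy risks are equal, and their clean risks differ by the right side of (2).

### 2.2. Notations for the gradient and the turning value

Let $p=\mathrm{softmax}(u)$. Raising the logit $u_j$ moves $p$ along the segment toward $e_j$, with velocity $p_j(e_j-p)$. The *error term* $g_j(p,y)$ is the right derivative of $\ell(p,y)$ in $u_j$, which exists by convexity.

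**Definition 2.** A loss has *turning value at least $\mu$ at frequency $\rho$* if $\mathbb E[g_j(p,y)]\le0$ for every label $j$ and every finitely supported distribution of softmax outputs and labels in which $\mathbb P[y=j]\ge\rho$ and $p_j$ is a constant smaller than $\mu$.

This is the guarantee of Proposition 2 of Deng et al., with a weak inequality. The constancy of $p_j$ comes from their Assumption 1.

Apply the definition to a constant prediction and a label distribution $\pi$ with $\pi_j\ge\rho$. For $t\in[0,1]$ we obtain

$$\sum_y\pi_yV_y\big((1-t)p+te_j\big)\ge\sum_y\pi_yV_y(p)\quad\text{whenever }(1-t)p_j+t\le\mu . \tag{3}$$

By continuity, (3) also holds on the boundary of $\Delta$.

We also use a requirement that concerns only where a model without useful features comes to rest.

**Definition 3.** A loss has *resting value at least $\mu$ at frequency $\rho$* if, for every $\pi$ with $\min_j\pi_j\ge\rho$, some minimizer of $\sum_y\pi_y\ell(p,y)$ has $\min_jp_j\ge\mu$.

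Definition 2 implies Definition 3. Indeed, choose a minimizer with the least value of $\sum_i(\mu-p_i)_+$. If $p_j<\mu$, a small step $t$ toward $e_j$ gives another minimizer by (3). It reduces this sum by at least $t(1-n\mu)$, a contradiction.

## 3. The lower bound and the proposed loss function

Section 3.1 gives the lower bound, and Section 3.2 constructs the loss. Section 3.3 treats the resting value, Section 3.4 treats given-label losses, and Section 3.5 considers training time.

### 3.1. The lower bound for convex loss functions

The main step shows that a condition imposed below the level $\mu$ constrains the loss far above that level.

**Lemma 1.** *Let $U:\Delta\to[0,\infty)$ be continuous and concave, with $U(e_0)=1$. Suppose that $U((1-t)p+te_j)\ge U(p)$ whenever $j\ne0$, $t\in[0,1]$ and $(1-t)p_j+t\le\mu$. If $p_j\ge\mu$ for all $j\neq0$, then*

$$U(p)\ge(p_0/A)^{1-m}.$$

The proof is in Appendix A. Concavity alone would give a bound linear in $p_0$. Alternating concavity with the monotonicity hypothesis changes the exponent.

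Define

$$b^*=n^mA^{m-1}-1. \tag{4}$$

**Theorem 1.** *Every admissible loss with turning value at least $\mu$ at frequency $\rho$ satisfies*

$$b(\ell)\ge(1-n\rho)\,b^*.$$

The proof is in Appendix B. Since $1-m=A+\mu$, $A\ln(1/A)\le K\mu$ and $A>1/n$, we have

$$(K-1)\mu\ln n\le\ln(1+b^*)\le K\mu(1+\ln n). \tag{5}$$

Thus $b^*$ is of order $K\mu\ln K$ when $K\mu\ln K\le1$.

Convexity cannot be dropped from Theorem 1. Put $\phi_i=(p_i/\max_kp_k-n\mu)_+$ and consider the loss $1-\phi_y/\sum_i\phi_i$. Its sum over labels is constant, and it satisfies Definition 2 trivially because it ignores $u_j$ when $p_j<\mu$.

### 3.2. Construction of the loss function

For $x=(x_0;x_1,\dots,x_{K-1})\in[0,\infty)^K$, let

$$W(x)=\inf_{z\in(0,1]^{K-1}}\frac{x_0+\sum_{i=1}^{K-1}z_ix_i}{\prod_{i=1}^{K-1}z_i^{\mu}}. \tag{6}$$

For labels $k\ne y$, let $x^{y,k}(p)$ have first entry $p_y$ and remaining entries $\min(p_i,\mu)$ for $i\notin\{y,k\}$. The proposed loss is

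$$\ell_\mu(p,y)=\Big(1-C\min_{k\ne y}W\big(x^{y,k}(p)\big)\Big)_+,\qquad C=\Big(\frac{1-m}{A}\Big)^{1-m}. \tag{7}$$

**Theorem 2.** *The loss $\ell_\mu$ has the following properties.*

*(a) It is admissible and equivariant, and $b(\ell_\mu)=b^*$.*

*(b) At every softmax output with $p_j<\mu$, we have $g_j(p,y)\le0$ for all $y$, with strict inequality for $y=j$. Hence its turning value is at least $\mu$ at every frequency.*

*(c) If $K\mu<1/2$, it is classification-calibrated: for every $\pi$, each minimizer of $\sum_y\pi_y\ell_\mu(p,y)$ satisfies $\arg\max p\subseteq\arg\max\pi$.*

The proof is in Appendix C. By Theorems 1 and 2, the optimal gap factor lies between $(1-n\rho)b^*$ and $b^*$. It equals $b^*$ when $\rho=0$.

The loss is inexpensive to evaluate. The minimum over $k$ is attained at the most probable label other than $y$. For $x_0>0$, the infimum in (6) is attained at

$$z_i=\frac{\mu L}{\max(x_i,\mu L)},\qquad\text{where}\quad L=x_0+\sum_{i\ge1}\min(x_i,\mu L). \tag{8}$$

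The equation for $L$ is piecewise linear and can be solved by sorting.

Where all other labels have probability at least $\mu$, the loss equals $1-(p_y/A)^{1-m}$. This is an affine transform of generalized cross entropy (Zhang & Sabuncu, 2018). Removing the gradients that suppress rare labels is the idea of Tan et al. (2020). The function $-\ln W$ is the dual form of a relative-entropy distance to a set of soft targets, as in label relaxation (Lienen & Hüllermeier, 2021), and (8) corresponds to a capped projection (Warmuth & Kuzmin, 2008). What is new is the particular loss and its optimality.

### 3.3. The lower bound for the resting value

Definition 2 constrains the gradient at predictions that training may never visit. The next theorem shows that the factor $\ln K$ does not depend on this.

**Theorem 3.** *Every equivariant admissible loss with resting value at least $\mu$ at frequency $\rho$ satisfies*

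$$b(\ell)\ge(1-n\rho)\Big(\prod_{r=2}^n\frac{r}{r-n\mu}-1\Big).$$

The proof is in Appendix D. Let $H_r=\sum_{i=1}^r1/i$. The logarithm of the product is at least $n\mu(H_n-1)\ge n\mu(\ln n-\frac12)$. This agrees with (5) to leading order as $K\to\infty$.

### 3.4. Loss functions that use only the given label

A given-label loss must offset the frequent labels with a steep slope near zero. Its gap factor therefore depends strongly on $\rho$.

**Theorem 4.** *Let $\omega=\rho/(1-n\rho)$. Every admissible given-label loss with resting value at least $\mu$ at frequency $\rho$ satisfies, for each integer $2\le r\le K$,*

$$b(\ell)\ge\frac{r-1-r\omega H_{r-1}}{1+r\omega H_{r-1}/(K\mu)}.$$

*In particular, $b(\ell)\ge\frac1{15}\min(1,K\mu/\rho)$ when $0<n\rho\le\frac12$.*

Deng et al. impose a further shape constraint. In terms of $w=-l'$, their constraints (a)–(d) say that $\rho w(\mu)\ge w(1)$, that $w$ is nonnegative and nonincreasing, and that $sw(s)$ is nondecreasing. These force $\mu\le\rho$. Their program can be solved without choosing a parametric family.

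**Proposition 1.** *Let $c=\mu/\rho\le1$. Among admissible given-label losses that are continuously differentiable on $(0,1]$ and satisfy these constraints, the smallest gap factor is*

$$\min_{\max(1,nc)\le h\le n}\ \frac{nc\ln\frac1{\rho h}+h}{c\ln\frac1{\rho h}+1+\ln h}-1 .$$

Both proofs are in Appendix E. The minimizer in Proposition 1 alternates linear and logarithmic pieces. For $c=1$, it is a rescaled partially Huberised cross entropy (Menon et al., 2020).

### 3.5. Training time

A turning value controls the sign of the error term, but not its size. We now show that a small gap factor still costs time.

Give each positive label $j\ge1$ frequency $\rho$, and the negative label frequency $1-K\rho$. Negative samples have logits $\theta_0\in\mathbb R^n$, and samples of label $j\ge1$ have logits $\theta_0+\sqrt\delta\,\theta_j$. This is a linear softmax model whose features become uninformative as $\delta\to0$.

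Train $\theta=(\theta_0,\dots,\theta_K)$ from zero by subgradient flow on the clean risk. Let $T_\delta\in[0,\infty]$ be the first time at which every sample gives its own label probability at least $2/3$.

**Theorem 5.** *Let $0<K\rho\le1/5$. In this model, every equivariant admissible loss satisfies*

$$\liminf_{\delta\to0}\delta T_\delta\ge\frac{K}{5\rho\,b(\ell)} .$$

*If $K\mu\le1/12$, the loss $\ell_\mu$ satisfies $\limsup_{\delta\to0}\delta T_\delta\le16/(\rho\mu)$.*

The proof is in Appendix F. If also $K\mu\ln K\le1$, then by (5) the loss $\ell_\mu$ is within a factor $O(\ln K)$ of the fastest equivariant admissible loss with the same gap factor.

## 4. Numerical comparison

For DocRED, Deng et al. use $K=96$, $\rho=1.67\times10^{-4}$ and $\mu=10^{-4}$. Table 1 evaluates our formulas at these values. No model is trained.

**Table 1.** Smallest gap factor for each family of admissible losses.

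| Family | Requirement | Smallest gap factor | Source |
|---|---|---|---|
| Given-label | Constraints of Deng et al. | about 40.5 | Proposition 1 |
| Given-label | Resting or turning value | at least 9.9 | Theorem 4, $r=57$ |
| All | Turning value | 0.0535 to 0.0545 | Theorems 1 and 2 |
| Equivariant | Resting value | 0.0405 to 0.0545 | Theorems 2 and 3 |

The proposed loss reduces the bound (2) by a factor of more than 700 relative to any solution of their linear program. The reduction is more than 180 relative to any admissible given-label loss with the same turning value. No admissible loss with this turning value improves on it by as much as 2%.

## 5. Conclusion and discussion

For bounded convex losses, we determined the smallest risk gap bound compatible with a turning value, up to the factor $1-(K+1)\rho$. Using the other labels' probabilities gives a cost that does not grow as a label becomes rarer. For very rare labels, a cost of order $K\mu\ln K$ remains unavoidable.

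These results concern the surrogate risk and the error term at the softmax layer. They do not imply better test accuracy for a deep network, and Theorem 5 shows that a smaller gap factor can require longer training. The exact optimum for $\rho>0$ remains open, and our lower bounds become weak as $\rho$ approaches $1/(K+1)$.

## Appendix A

**Proof of Lemma 1.** We first move several coordinates at once. Let $J\subseteq\{1,\dots,K\}$ be nonempty and $0\le t<1$. Suppose that all coordinates in $J$ of $p'=(1-t)p+te_J$ equal $\mu$. We claim that

$$U(p')\ge U(p). \tag{9}$$

Since $1/|J|>\mu$, these coordinates are below $\mu$ at every point $x$ of the segment before $p'$. For small $s>0$, the hypothesis gives $U((1-s)x+se_j)\ge U(x)$ for each $j\in J$. Averaging and using concavity gives $U((1-s)x+se_J)\ge U(x)$. Thus $U$ has a nonnegative right derivative along the segment, and (9) follows by continuity.

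Taking $p=e_0$ and $J=\{1,\dots,K\}$ gives $U(A,\mu,\dots,\mu)\ge1$.

Now take $J=\{1,\dots,K-1\}$. For $0<a\le A$, put

$$P(a)=ae_0+me_J+(1-m-a)e_K .$$

Then $P(A)=(A,\mu,\dots,\mu)$. For $r\in(0,1)$, let $t=m(1-r)$ and $\lambda=r/(1-t)\le1$. Comparing coordinates shows that

$$P(ra)=(1-t)\big[\lambda P(a)+(1-\lambda)e_K\big]+te_J .$$

By (9), concavity and $U(e_K)\ge0$,

$$U(P(ra))\ge\frac{r}{1-m(1-r)}\,U(P(a)).$$

Apply this $N$ times, starting from $P(A)$, with $r=(a/A)^{1/N}$. Since $N(1-r)\to\ln(A/a)$,

$$U(P(a))\ge\frac aA\big(1-m(1-r)\big)^{-N}\longrightarrow\Big(\frac aA\Big)^{1-m}.$$

The same argument applies with any positive label in the role of $K$. Every $p$ with $p_0=a$ and $p_j\ge\mu$ for $j\ne0$ is a convex combination of the resulting $K$ points, so concavity gives the bound at $p$. The case $p_0=0$ is immediate. □

## Appendix B

**Proof of Theorem 1.** Define

$$U_y=V_y+\frac{\rho}{1-n\rho}(S-1). \tag{10}$$

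Each $U_y$ is continuous, concave and nonnegative, with $U_y(e_y)=1$. Moreover,

$$\sum_yU_y=1+\frac{S-1}{1-n\rho}\le1+\frac{b(\ell)}{1-n\rho}. \tag{11}$$

The distribution $\pi=(1-n\rho)e_y+\rho\mathbf 1$ has all entries at least $\rho$, and

$$\sum_k\pi_kV_k=(1-n\rho)U_y+\rho .$$

By (3), Lemma 1 applies to $U_y$, with $y$ in place of 0. At the uniform prediction it gives $U_y\ge(nA)^{m-1}$. Summing over $y$ and using (11), we obtain $1+b^*\le1+b(\ell)/(1-n\rho)$. □

## Appendix C

**Proof of Theorem 2.** *Properties of $W$.* As an infimum of linear functions with positive coefficients, $W$ is concave, nondecreasing, positively homogeneous and upper semicontinuous. For $x\ne0$ we have $W(x')\ge W(x)\min_{i:x_i>0}x_i'/x_i$, so $W$ is also lower semicontinuous. It is symmetric in $x_1,\dots,x_{K-1}$. Hence the minimum in (7) is attained at every $k\neq y$ that maximizes $\min(p_k,\mu)$.

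Let $x_0>0$. The quotient in (6) tends to infinity if some $z_i\to0$, so it has a minimizer. Write $L$ for its numerator. The derivative of the logarithm of the quotient with respect to $\ln z_i$ is $z_ix_i/L-\mu$. At a minimizer this is zero, or else it is negative and $z_i=1$. These conditions give (8). The equation for $L$ is a contraction with constant $m<1$, so the minimizer is unique and continuous in $x$. Consequently $W$ is differentiable in $x_0$, with derivative $\prod_iz_i^{-\mu}>0$.

Suppose that $r$ of the entries $x_1,\dots,x_{K-1}$ equal $\mu$ and the rest vanish. The weighted arithmetic–geometric mean inequality gives

$$W(x)\ge(x_0/s)^s,\qquad s=1-r\mu . \tag{12}$$

We also have

$$V_y(p)\le(p_y/A)^{1-m}. \tag{13}$$

For $0<p_y<A$, this follows by taking all $z_i=p_y/(1-m)$ in (6). It extends to $p_y=0$ by continuity and is trivial for $p_y\ge A$. By (12) with $r=K-1$, equality holds when $p_i\ge\mu$ for all $i\ne y$.

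Finally,

$$V_y(p)=1\quad\text{if }p_i\le\mu\text{ for all }i\ne y. \tag{14}$$

By concavity, it suffices to check the vertices of this box. At a vertex, each $x^{y,k}$ has the form used in (12), with $x_0\ge s-\mu$ and $s\ge1-m$. The function $(1-\mu/s)^s$ increases for $s>\mu$. Therefore $W(x^{y,k})\ge(A/(1-m))^{1-m}=1/C$, which proves (14).

*Part (a).* The function $V_y=\min\{1,C\min_kW(x^{y,k})\}$ is continuous and concave, and the construction is equivariant. Its vertex values follow from (13) and (14). By (13) and Jensen's inequality, $S\le n(nA)^{m-1}$, with equality at the uniform prediction. Thus $b(\ell_\mu)=b^*$.

*Part (b).* Let $j\ne y$ and $p'=(1-t)p+te_j$, with $p'_j\le\mu$. We show that $V_y(p')\ge V_y(p)$. This is immediate if $p_y=0$, or if $p'$ lies in the box of (14).

Otherwise, choose $k\ne y$ with $p'_k>\mu$. Then $k\ne j$, and $k$ attains the minimum in (7) at $p'$. Put $x=x^{y,k}(p)$. Let $x'$ be $(1-t)x$ with $t$ added to the entry of label $j$. Then $x^{y,k}(p')\ge x'$ coordinatewise.

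Let $z$ be the minimizer for $x'$, and let $L_z(\cdot)$ be the numerator of (6) with this $z$. We have $L_z(x')\le1$ and $x'_j\le\mu$, so (8) gives $z_j\ge L_z(x')$. Hence

$$L_z(x')=(1-t)L_z(x)+tz_j\ge(1-t)L_z(x)+tL_z(x').$$

As $t<1$, it follows that $L_z(x')\ge L_z(x)$, and therefore $W(x')\ge W(x)$. This proves $V_y(p')\ge V_y(p)$.

For the label $j$ itself, convexity gives $\ell_\mu(p',j)\le(1-t)\ell_\mu(p,j)$. Also $\ell_\mu(p,j)>0$ by (13), since $p_j<\mu<A$. Thus $g_j(p,j)\le-p_j\ell_\mu(p,j)<0$.

*Part (c).* Let $p$ maximize $\sum_y\pi_yV_y$. Suppose that $p_i=\max_kp_k$ and $\pi_j>\pi_i$. Since $\pi_j>0$, the inequalities in part (b) force $p_j\ge\mu$. Also $p_i\ge1/n>\mu$.

Vary only $p_i$ and $p_j$, keeping both at least $\mu$. Then $V_y$ is unchanged for $y\notin\{i,j\}$, while

$$V_i=\min(1,F(p_i)),\qquad V_j=\min(1,F(p_j))$$

for one differentiable function $F$ with $F'>0$. Since $p_j\le1/2<A$, (13) gives $F(p_j)<1$. If $p_j<p_i$, swapping the two coordinates strictly increases the objective. If $p_j=p_i$, moving a small mass from $i$ to $j$ does so. Both cases contradict optimality. □

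## Appendix D

**Proof of Theorem 3.** For $1\le r\le K$, let $J_r=\{0,\dots,r-1\}$. Let $P_r(t)$ give probability $t$ to each label outside $J_r$ and share the remainder equally within $J_r$. Let $P_n(t)$ be the uniform prediction.

Take $\pi^{(r)}=(1-n\rho)e_{J_r}+\rho\mathbf 1$. With $U_y$ as in (10), equivariance gives

$$\sum_y\pi^{(r)}_yV_y(P_r(t))=(1-n\rho)U_0(P_r(t))+\rho . \tag{15}$$

Average the minimizer from Definition 3 over the permutations that preserve $J_r$. By convexity, the result is a minimizer, and it has the form $P_r(t)$ with $t\ge\mu$. The concave function (15) is therefore nondecreasing on $[0,\mu]$.

Put $h_r=U_0(P_r(\mu))$, so that $h_1\ge U_0(e_0)=1$. In $P_r(\mu)$, each coordinate in $J_r$ exceeds $\mu$ by $c_r=(1-n\mu)/r$. Thus

$$\frac{P_r(\mu)+c_re_r}{1+c_r}=P_{r+1}\Big(\frac{\mu}{1+c_r}\Big).$$

Monotonicity, concavity and $U_0\ge0$ now give

$$h_{r+1}\ge\frac{h_r}{1+c_r}=\frac{r\,h_r}{r+1-n\mu}.$$

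Hence $nh_n\ge\prod_{r=2}^nr/(r-n\mu)$. Since $nh_n$ is the value of $\sum_yU_y$ at the uniform prediction, (11) completes the proof. □

## Appendix E

**Proof of Theorem 4.** Write $b=b(\ell)$. The function $v=1-l$ is concave and nondecreasing, with $v(0)=0$ and $v(1)=1$. For an integer $2\le s\le K$, compare (15) at $t=\mu$ and $t=0$, with $s$ in place of $r$. This gives

$$(n-s)\rho\,v(\mu)\ge(1-n\rho)\Big[v\Big(\frac1s\Big)-v\Big(\frac{1-(n-s)\mu}{s}\Big)\Big]\ge(1-n\rho)\frac{(n-s)\mu}{s}\,v'_-\Big(\frac1s\Big),$$

where $v'_-$ is the left derivative. By concavity,

$$v\Big(\frac1{s-1}\Big)-v\Big(\frac1s\Big)\le\frac{v'_-(1/s)}{s(s-1)}\le\frac{\omega\,v(\mu)}{\mu(s-1)}.$$

Summing over $s=2,\dots,r$ yields $1-v(1/r)\le\omega H_{r-1}v(\mu)/\mu$.

Evaluating (1) at $e_{J_r}$ gives $v(1/r)\le(1+b)/r$. Evaluating it at $(A,\mu,\dots,\mu)$ and using $v(A)\ge A$ gives $v(\mu)\le\mu+b/K$. Therefore

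$$1\le\frac{1+b}{r}+\omega H_{r-1}\Big(1+\frac{b}{K\mu}\Big),$$

which rearranges to the first claim. If $n\rho\le1/2$, then $\omega\le2\rho\le1/3$. Taking $r=2$ gives $b\ge\frac13(1+4\rho/(K\mu))^{-1}$, and the second claim follows. □

**Proof of Proposition 1.** We have $1+b=nI_1/(I_1+I_2)$, where $I_1=\int_0^{1/n}w$ and $I_2=\int_{1/n}^1w$. This ratio is invariant under scaling. The constraints imply $w(1)>0$, so we rescale to $w(1)=1$.

Let $h=w(1/n)$. The constraints give $\max(1,nc)\le h\le n$, together with

$$w(s)\ge\max\{h,\min(1/\rho,\,c/s)\}\quad(s\le1/n),\qquad w(s)\le\min(h,\,1/s)\quad(s\ge1/n).$$

Since $\mu\le c/h\le1/n\le1/h$, integration gives

$$I_1\ge c\ln\frac1{\rho h}+\frac hn,\qquad I_2\le1-\frac hn+\ln h .$$

This proves the lower bound. For equality, let $w$ equal $1/\rho$, $c/s$, $h$ and $1/s$ on the successive intervals with endpoints $0,\mu,c/h,1/h,1$. This function is continuous and satisfies all the constraints. □

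## Appendix F

**Proof of Theorem 5.** We use the following standard result (Brézis, 1973). If $R+\Lambda\|\cdot\|^2$ is finite and convex on a Euclidean space, then $\dot\theta\in-\partial R(\theta)$ has a unique locally Lipschitz solution from each initial point, and $dR/dt=-\|\dot\theta\|^2$ almost everywhere.

To check the hypothesis, fix $p=\mathrm{softmax}(u)$. Choose a linear majorant $\langle a,\cdot\rangle$ of $V_y$ on $\Delta$ that touches it at $p$. Then $a\ge0$ and $\langle a,p\rangle\le1$. At $u$, the second derivative of $\langle a,\mathrm{softmax}(\cdot)\rangle$ in a direction $\xi$ is at most

$$\sum_ia_ip_i(\xi_i-\langle p,\xi\rangle)^2\le2\|\xi\|^2 .$$

Hence $\ell(\mathrm{softmax}(u),y)+\|u\|^2$ is convex. For $0\le\delta\le1$, the risk $R_\delta$ therefore satisfies the hypothesis with $\Lambda=2$.

By uniqueness, the flow is invariant under permutations of the positive labels. By the Cauchy–Schwarz inequality,

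$$\|\theta(t)-\theta(s)\|^2\le(t-s)\big(R_\delta(\theta(s))-R_\delta(\theta(t))\big). \tag{16}$$

In particular, $\|\theta(t)\|\le\sqrt t$.

*Initial stage.* Let $R_{\min}$ be the smallest risk of a constant prediction with $p_1=\dots=p_K$. For $\delta=0$, the flow is one-dimensional and the risk is convex in $p_0$. The flow either converges to a critical point or sends $p_0$ to an endpoint while the risk decreases. In both cases the risk tends to $R_{\min}$.

Fix $\varepsilon>0$, and choose $t_0$ at which this risk is below $R_{\min}+\varepsilon$. Let $D(t)$ be the distance between the flows for $\delta$ and for 0. Adding their subgradient inequalities gives, for $t\le t_0$,

$$\frac12\frac{d}{dt}D^2\le4D^2+2\sup_{\|\theta\|\le\sqrt{t_0}}|R_\delta-R_0| .$$

The supremum tends to zero with $\delta$. By Grönwall's inequality, for all small $\delta$,

$$R_\delta(\theta(t_0))\le R_{\min}+\varepsilon . \tag{17}$$

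*Lower bound.* Assume $T_\delta<\infty$, and let $p^y$ be the prediction on samples of label $y$. Let $d$ be the difference between the largest and smallest entries of $\sqrt\delta\,\theta_j$, which is the same for all $j\ge1$. At time $T_\delta$ we have $p^j_j/p^j_0\ge2$ and $p^0_0/p^0_j\ge2$, so $d\ge\ln4$.

Let $t_1\le T_\delta$ be the first time at which $d=\ln4$. Then $\|\theta(t_1)\|^2\ge K(\ln4)^2/(2\delta)$, so $t_1>t_0$ for small $\delta$.

At time $t_1$ we have $p^j\le4p^0$ coordinatewise. Thus $p^0$ is a mixture with weight $1/4$ on $p^j$, and concavity gives $V_j(p^j)\le4V_j(p^0)$. Put $\ell_0=\ell(p^0,0)$. By (1), $\sum_{j\ge1}V_j(p^0)\le b(\ell)+\ell_0$. Therefore

$$R_\delta(\theta(t_1))\ge(1-K\rho)\ell_0+K\rho-4\rho\big(b(\ell)+\ell_0\big)\ge K\rho-4\rho\,b(\ell).$$

The prediction $e_0$ shows that $R_{\min}\le K\rho$. Now (16) and (17) give

$$\Big(\sqrt{K/(2\delta)}\,\ln4-\sqrt{t_0}\Big)^2\le T_\delta\big(4\rho\,b(\ell)+\varepsilon\big).$$

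Let $\delta\to0$ and then $\varepsilon\to0$. The claim follows because $(\ln4)^2/8>1/5$.

*Upper bound.* For $\ell_\mu$, the prediction $(A,\mu,\dots,\mu)$ shows that $R_{\min}\le K\rho(1-\mu)$. Let $G=1-R_\delta/(K\rho)$. Then $G$ is nondecreasing and $G\le V_j(p^j)$ for $j\ge1$. For small $\varepsilon$, (17) gives $G(t_0)\ge\mu-\varepsilon/(K\rho)>0$.

From time $t_0$ on, $p^0_0\ge2/3$. Otherwise (13) would give $V_0(p^0)\le(8/11)^{11/12}<3/4$, and hence $R_\delta>1/5\ge K\rho$. So for $t_0\le t<T_\delta$, every positive label has $p^j_j<2/3$ and $V_j(p^j)<1$.

Replacing $z$ by $z/\lambda$ in (6) shows that multiplying $x_0$ by $\lambda\ge1$ multiplies $W$ by at least $\lambda^{1-m}$. Raising logit $j$ by $\tau$ therefore multiplies each $W(x^{j,k}(p^j))$ by at least

$$\frac{e^{(1-m)\tau}}{1+p^j_j(e^\tau-1)} .$$

Hence $-g_j(p^j,j)\ge(1-m-p^j_j)V_j(p^j)\ge G/4$.

Consider the unit direction that raises entry $j$ of every $\theta_j$, $j\ge1$, equally. In this direction the risk decreases at rate at least $\rho\sqrt{K\delta}\,G/4$, so every subgradient has at least this norm. Thus $\dot G\ge\delta\rho G^2/16$ almost everywhere. Since $1/G$ stays positive,

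$$T_\delta\le t_0+\frac{16}{\delta\rho\,G(t_0)} .$$

Letting $\delta\to0$ and then $\varepsilon\to0$ completes the proof. □
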